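# Approximation Thresholds for Fair Allocation of Utilities in Layered Multicast Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multicast networks in which sessions follow fixed trees and receivers subscribe to whole layers. We ask how closely a randomized polynomial time algorithm can approach two optima: the maximum total utility, and the lexicographically optimal vector of average utilities under time sharing. For equal layer bandwidths and concave utilities, a random priority rule at the links attains the ratio $1/(\kappa+1)$ for both. Here $\kappa$ is the largest number of links on a receiver's path at which traffic enters or merges. Assuming $NP\neq RP$, this ratio is optimal on single source distribution trees, where it equals $1/2$, and it is asymptotically optimal as $\kappa$ grows.

Under the same assumption we treat arbitrary layer bandwidths and nondecreasing utilities. If no single subscription can occupy more than a fraction $1-\delta$ of a link, for a fixed $0<\delta<1/2$, the best ratio has order $1/\kappa$. Without such headroom there is no constant ratio even on distribution trees. At depth $d$ the best ratio lies between $1/(8d)$ and $O(\log d/d)$.

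## 1 Introduction

A layered source lets each receiver choose its own quality by subscribing to an initial segment of the layers. A link carries a layer once, however many receivers use it downstream. When sessions compete, the network must decide which layers cross each link, and one decision upstream has to serve many branches that want different sessions.

A small example shows the difficulty. Four sessions, each with one unit layer, share a link of capacity 2. Behind it lie six links of capacity 1, one for every pair of sessions, each leading to one receiver of either session. If layers were divisible, all twelve receivers could get rate $1/2$, for a total of 6. With whole layers the first link must choose two sessions, and the total is at most 5. In a deep network such a loss can recur at every hop. We determine how far these losses accumulate.

Sarkar and Tassiulas [20] studied this setting for general utility functions. A lexicographically optimal allocation is NP-hard to compute [19], so they gave an algorithm for a weaker notion, maximal fairness. They proposed the approximation of the lexicographic optimum as a research problem, and they also listed utility maximization as open. We address both. Since a single allocation may have to leave some receivers with nothing, we mainly measure fairness by average utilities when the network alternates among allocations. Rubenstein, Kurose and Towsley [18] studied such time sharing through joins and leaves.

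Utility maximization was later solved for continuous rates and concave utilities [6, 10]. Kar and Tassiulas [11] obtained approximately optimal discrete rates by Lagrangian relaxation. Patt-Shamir and Rawitz [16] gave approximation algorithms for a server that multicasts directly to its clients. Hartman et al. [9] showed in general that approximations of weighted total utility yield approximately lexicographically optimal lotteries, and we use their definition of approximation. We know of no earlier determination of the best attainable ratio for multihop layered multicast.

The closest techniques come from packing problems. Randomized rounding attains a ratio of order $1/d$ when every variable occurs in $d$ constraints [3], and random order contention resolution attains $1/(k+1)$ for $k$ matroids [1]. These methods accept or reject an element as a whole. A multicast layer, in contrast, occupies a tree of unbounded size and must be kept on some branches while it is dropped on others. Priority dropping has long been considered for layered video [2], and Bérczi et al. [4] used a Poisson counting argument for the nested capacities of a laminar matroid. Our reductions build on the set cover reductions in [7, 8] and on the affine line gadget of Lee, Svensson and Thiery [13].

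Our main finding is that, for equal layers and concave utilities, the loss is governed by the number $\kappa$ of merges on a path rather than by its length $d$. The table summarizes the results. The ratios hold in expectation, for both total utility and time shared fairness. The last column assumes $NP\ne RP$.

| Layers and utilities | Networks | Ratio attained | Cannot be exceeded |
|---|---|---|---|
| equal layers, concave | distribution trees | $1/2$ | $1/2$ |
| equal layers, concave | at most $\kappa$ merges | $1/(\kappa+1)$ | $(1+o(1))/(\kappa+1)$ |
| arbitrary, headroom $\delta<1/2$ | at most $\kappa$ merges | $\delta/(32\kappa)$ | $(1+o(1))/(\kappa+1)$ |
| arbitrary | at most $d$ hops | $1/(8d)$ | $(1+o(1))/d$ |
| arbitrary | distribution trees of depth $d$ | $1/(8d)$ | $O(\log d/d)$ |

The results also separate multicast from unicast. Suppose every session has one unit layer and we count served receivers. With one receiver per session, the problem on a distribution tree is a laminar matroid problem and can be solved exactly. On general networks local search attains $2/d-\epsilon$ [14]. With multicast the corresponding thresholds are $1/2$ and $(1+o(1))/d$.

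Section 2 states our assumptions on layers and utilities. Section 3 describes the network and the objectives. Section 4 presents the algorithms and the theorems, Section 5 contains the proofs, and Section 6 discusses what remains open.

## 2 Layers and Utilities

The first $k$ layers of session $i$ consume bandwidth $b_{ik}$, where $0=b_{i0}<b_{i1}<\cdots$. Receiver $j$ belongs to session $\chi(j)$ and may take up to $K_j$ layers. Its utility for $k$ layers is $u_j(k)$, where
$$0=u_j(0)\le u_j(1)\le\cdots\le u_j(K_j).$$
Receivers of the same session may have different utilities. We write $\Delta b_{ik}=b_{ik}-b_{i,k-1}$ and $\Delta u_{jk}=u_j(k)-u_j(k-1)$. All data are rational and are listed explicitly.

Thus we consider the staircase utilities of [20]. We do not model continuously adjustable rates. We impose no minimum requirements, although Theorem 2 can accommodate them.

An instance has *equal layers* if all layers of all sessions have the same bandwidth. We then scale so that $b_{ik}=k$, and round the link capacities down to integers. This does not change the feasible allocations. The utilities are *concave* if $\Delta u_{jk}$ is nonincreasing in $k$ for every $j$. The model of [19], where utility is the number of layers, has both properties.

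## 3 Network Model

The network is directed and may have parallel links. Link $l$ has capacity $C_l$. Each session is routed on a given tree, which determines a path $P_j$ from the source to each of its receivers $j$. There are $M$ receivers, and we delete links that lie on no path. Let $\Gamma_{il}$ be the set of receivers of session $i$ whose paths contain $l$. A maximum over an empty set is 0.

An *allocation* gives receiver $j$ a number $n_j\in\{0,\dots,K_j\}$ of layers. It is *feasible* if
$$\sum_i\max_{j\in\Gamma_{il}}b_{in_j}\le C_l\qquad\text{for every } l. \tag{1}$$
After lowering $K_j$ if necessary, we may assume that $b_{\chi(j)K_j}\le C_l$ for $l\in P_j$. The instance has *headroom* $\delta\in(0,1/2]$ if $b_{\chi(j)K_j}\le(1-\delta)C_l$ for all $j$ and all $l\in P_j$.

A link $l'$ is the *feeder* of $l$ if it immediately precedes $l$ on every path containing $l$. A link without a feeder is a *merge link*. In particular, the first link of every path is a merge link. Let $\kappa_j$ be the number of merge links on $P_j$, and put
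$$\kappa=\max_j\kappa_j,\qquad d=\max_j|P_j|.$$
Then $1\le\kappa\le d$. Cutting $P_j$ before each merge link divides it into $\kappa_j$ *runs*. The definition of a feeder gives the following property.

**Nesting property.** Along a run, the sets $\Gamma_{il}$ are nonincreasing for every session $i$.

*Example 3.1:* In a *distribution tree* the network is a rooted tree and all sources are at the root. Every link not leaving the root has a feeder. Hence $\kappa=1$, whatever the depth and the number of sessions.

We now define the objectives. A *time shared allocation* is a probability distribution on feasible allocations. Its utility vector has components $E\,u_j(n_j)$. For vectors $U,U'$, write $U\succeq U'$ if, after both are sorted in increasing order, they are equal or $U$ is larger at the first place where they differ.

An algorithm is *efficient* if it is randomized, runs in expected polynomial time, and always returns a feasible allocation. It has *ratio $\alpha$ for total utility* if its expected total utility is at least $\alpha$ times the maximum. It has *ratio $\alpha$ for fairness* if its vector $U$ of expected utilities satisfies $U\succeq\alpha U'$ for the utility vector $U'$ of every time shared allocation [9].

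Our algorithms start from a relaxation. A *fluid allocation* consists of numbers $1\ge z_{j1}\ge\cdots\ge z_{jK_j}\ge0$, with $z_{jk}=0$ for $k>K_j$, such that
$$\sum_{i,k}\Delta b_{ik}\,x_{ikl}\le C_l\quad\text{for every }l,\qquad\text{where } x_{ikl}=\max_{j\in\Gamma_{il}}z_{jk}. \tag{2}$$
The fluid utility of receiver $j$ is $U_j(z)=\sum_k\Delta u_{jk}z_{jk}$.

## 4 Algorithms for Computation of Approximately Optimal Allocations

We first compute a fluid allocation $z$ that is optimal for the chosen objective. This takes polynomial time by Lemma 1 below. We then round $z$ by one of two algorithms.

The first is for equal layers. A *mark* is a pair $(\theta,\pi)$. We call $\theta$ its *location* and $\pi$ its *rank*.

**Algorithm A**

1. For each layer $(i,k)$, independently generate a unit rate Poisson process of marks in $[0,1]^2$.
2. A mark of layer $(i,k)$ is *eligible* at link $l$ if $\theta\le x_{ikl}$.
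3. Link $l$ *admits* the $C_l$ eligible marks of smallest rank, or all of them if there are fewer. Let $g_{il}$ be the number of admitted marks of session $i$.
4. Receiver $j$ takes $n_j=\min\big(K_j,\min_{l\in P_j}g_{\chi(j)l}\big)$ layers.

The second is for arbitrary layers. It has a parameter $\lambda\in(0,1)$ and two versions.

**Algorithm B**

1. Each session $i$ independently draws $\theta_i$ uniformly from $(0,1]$.
2. Each receiver $j$ requests the layers $k$ with $\theta_{\chi(j)}\le\lambda z_{jk}$. Let $r_{il}$ be the largest bandwidth requested by a receiver in $\Gamma_{il}$.
3. Link $l$ grants bandwidth by one of the following rules.
   - (a) Session $i$ gets $\min(r_{il},\eta_l)$, where $\eta_l\le C_l$ is as large as the capacity permits. This is maxmin fair sharing among the requests.
   - (b) Session $i$ gets $r_{il}$ if the other requests total at most $C_l/2$, and gets nothing otherwise.
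4. Each receiver takes as many of its requested layers as fit within its session's grants along its path.

**Theorem 1 (Priority Rounding Theorem)** *Assume equal layers and concave utilities. For every fluid allocation $z$, Algorithm A returns a feasible allocation with*
$$E\,u_j(n_j)\ge\frac{U_j(z)}{\kappa_j+1}\qquad\text{for every receiver } j.$$
*Hence an efficient algorithm has ratio $1/(\kappa+1)$ for either objective.*

Algorithm A can occasionally give a receiver much less than its fluid rate. A variant prevents this, at the cost of a factor $(\kappa+1)^{-1/\kappa}$. This factor is at least $1/2$ and tends to 1.

**Theorem 2 (Guaranteed Layers Theorem)** *Assume equal layers. Let rational rates $y_j\in[0,K_j]$ satisfy $\sum_i\max_{j\in\Gamma_{il}}y_j\le C_l$ for every $l$. An efficient algorithm returns an allocation in which $n_j\in\{\lfloor y_j\rfloor,\lceil y_j\rceil\}$ always, and*
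$$P\big(n_j>\lfloor y_j\rfloor\big)\ge(\kappa+1)^{-1-1/\kappa}\,\big(y_j-\lfloor y_j\rfloor\big)\qquad\text{for every } j.$$

**Theorem 3 (General Utility Theorem)** *For arbitrary layers and every fluid allocation $z$, Algorithm B returns a feasible allocation with $P(n_j\ge k)\ge\alpha z_{jk}$ for all $j,k$, where*

1. *$\alpha=\delta/(32\kappa)$ under rule (a) with $\lambda=\delta/(16\kappa)$, if the instance has headroom $\delta$;*
2. *$\alpha=1/(8d)$ under rule (b) with $\lambda=1/(4d)$.*

*Hence these ratios are efficiently attainable for either objective, for all nondecreasing utilities.*

**Theorem 4 (Optimality Theorem)** *Assume $NP\ne RP$. The following statements hold for each objective, even if every session has one layer and $u_j(1)=1$ for every receiver.*

1. *On distribution trees with equal layers, no efficient algorithm has a constant ratio greater than $1/2$.*
2. *For every $\epsilon>0$ and every sufficiently large $D$, no efficient algorithm has ratio $(1+\epsilon)/(D+1)$ on instances with equal layers and $\kappa\le d\le D$. The same bound holds for instances with any fixed headroom $\delta<1/2$.*
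3. *For every $m\ge2$, no efficient algorithm has a constant ratio greater than $8\log_2(2m)/m$ on distribution trees of depth $m+1$ with arbitrary layer bandwidths. This holds even with headroom $1/(m^5+1)$.*

Part 3 shows that a polynomial dependence on $\delta$ in Theorem 3 is unavoidable.

The rounding steps need no communication between links. Once the sources have drawn their random numbers, a link uses only its own capacity and its own values $x_{ikl}$. The rounding also ignores the utility functions. Nevertheless, in the setting of Theorem 1, no centralized efficient algorithm has a better constant ratio on distribution trees.

The theorems also bear on lexicographic optimality without time sharing. List the possible positive utility values in increasing order, and let $N_h$ count the receivers that reach the $h$th value. An allocation is lexicographically optimal exactly when it maximizes $(N_1,N_2,\dots)$ in dictionary order. In the instances of Theorem 4, $N_1$ is the total utility, so the hardness applies to the first coordinate. Conversely, we can maximize the fluid counterparts of the $N_h$ in dictionary order and apply Theorem 3. Then $(EN_1,EN_2,\dots)$ is at least $\alpha$ times the optimal vector in that order.

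## 5 Proof of Theorems 1 to 4

We begin with two general lemmas. The second subsection proves Theorems 1 and 2, the third proves Theorem 3, and the last proves Theorem 4.

### 5.1 General Properties

The first lemma reduces both objectives to rounding.

**Lemma 1** *Suppose an efficient procedure rounds every fluid allocation $z$ so that $E\,u_j(n_j)\ge\alpha U_j(z)$ for all $j$. Then ratio $\alpha$ is efficiently attainable for either objective.*

**Proof of Lemma 1:** Given a time shared allocation, put $z_{jk}=P(n_j\ge k)$. Then $x_{ikl}\le P(\max_{j\in\Gamma_{il}}n_j\ge k)$, so taking expectations in (1) gives (2). Also $U_j(z)=E\,u_j(n_j)$. Thus every time shared utility vector is a fluid utility vector.

Replacing the definition of $x_{ikl}$ by the inequalities $x_{ikl}\ge0$ and $x_{ikl}\ge z_{jk}$, $j\in\Gamma_{il}$, describes the fluid allocations by linear constraints. One linear program therefore maximizes total fluid utility.

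For fairness, we successively maximize the sum of the $t$ smallest fluid utilities, for $t=1,\dots,M$. These objectives become linear after adding polynomially many variables [15]. Each step passes to a face of one fixed rational polyhedron, so the computation takes polynomial time. It yields $z$ with $U(z)\succeq U'$ for every time shared $U'$. Componentwise domination implies $\succeq$, and the claim follows. □

We use three classical facts.

- **Ballot theorem** [21]. If $\xi_1,\xi_2,\dots$ are independent, identically distributed, nonnegative integer variables with mean $\pi<1$, then $P(\xi_1+\cdots+\xi_t<t\text{ for all }t\ge1)=1-\pi$.
- **Harris inequality** [12]. Call an event of a Poisson process *decreasing* if deleting points preserves it. The probability of an intersection of decreasing events is at least the product of their probabilities.
- **Mecke formula** [12]. For a unit rate Poisson process $\Pi$ and measurable $f\ge0$, we have $E\sum_{p\in\Pi}f(p,\Pi\setminus\{p\})=\int Ef(p,\Pi)\,dp$.

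Give each layer its own copy of $[0,1]$ for the locations of its marks. A *region* is a finite union of intervals in these copies, and $|X|$ denotes the total length of a region $X$.

The next lemma is the reason that the length of a run does not matter. It controls all links of a run at once.

**Lemma 2** *Let $X_1\supseteq\cdots\supseteq X_h\supseteq J$ be regions with $0<|J|\le1$ and $|X_s|\le c_s$, where the $c_s$ are integers. For $0<\pi<1$, let $G(\pi)$ be the event that, among the marks of rank less than $\pi$, none is located in $J$ and fewer than $c_s$ are located in $X_s$, for every $s$. Then $G(\pi)$ is decreasing and $P(G(\pi))\ge1-\pi$.*

**Proof of Lemma 2:** The event is clearly decreasing. Lay the regions
$$J,\quad X_h\setminus J,\quad X_{h-1}\setminus X_h,\quad\dots,\quad X_1\setminus X_2$$
end to end on $[0,\infty)$, and extend the Poisson process independently to the rest of this half line. Then $J\subseteq[0,1]$ and $X_s\subseteq[0,c_s]$.

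Let $\xi_t$ count the marks of rank less than $\pi$ located in $(t-1,t]$. These are independent Poisson variables with mean $\pi$. If $\xi_1+\cdots+\xi_t<t$ for every $t$, then $G(\pi)$ holds. The ballot theorem completes the proof. □

### 5.2 Proof of the Priority Rounding and Guaranteed Layers Theorems

**Proof of Theorem 1:** Session $i$ uses at most $g_{il}$ units on link $l$, and $\sum_ig_{il}\le C_l$. So the output is feasible. Each layer has one mark on average, and the algorithm only compares random numbers with each other and with rationals. Generating random bits as needed, it runs in expected polynomial time.

Fix a receiver $j$ of session $i$ and a layer $k$ with $z_{jk}>0$. Let $J$ be the interval $[0,z_{jk}]$ of layer $(i,k)$. Let $X_l$ be the region of locations eligible at $l$. By (2), $|X_l|\le C_l$. For $l\in P_j$ we have $J\subseteq X_l$, and by the nesting property the $X_l$ are nonincreasing along each run.

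Lemma 2 thus gives events $G_1(\pi),\dots,G_{\kappa_j}(\pi)$, one for each run. Call a mark $(\theta,\pi)$ with $\theta\in J$ *good* if all of these events hold. A good mark is admitted on every link of $P_j$. There is almost surely at most one good mark, since it must have the smallest rank in $J$. By the Mecke formula and the Harris inequality,
$$P(\text{a good mark exists})=|J|\int_0^1P\Big(\bigcap_sG_s(\pi)\Big)d\pi\ \ge\ z_{jk}\int_0^1(1-\pi)^{\kappa_j}d\pi=\frac{z_{jk}}{\kappa_j+1}.$$

Let $A$ be the set of $k\le K_j$ for which a good mark exists. Then $n_j\ge|A|$, and concavity gives $u_j(n_j)\ge\sum_{k\in A}\Delta u_{jk}$. Taking expectations proves the inequality. Lemma 1 gives the ratio. □

For Theorem 2 we reserve the whole layers and round only the remainders. A remainder can first appear in the middle of a run, which destroys nesting. We restore nesting by favoring remainders that appeared earlier.

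**Proof of Theorem 2:** Put $y_{il}=\max_{j\in\Gamma_{il}}y_j$ and $C'_l=C_l-\sum_i\lfloor y_{il}\rfloor$. Layer $(i,k)$ is *open* at $l$ if $k-1<y_{il}<k$. Its *age* at $l$ is the number of consecutive links at which it is open, starting from $l$ and following feeders upstream. Define $\lambda$ by $(1-\lambda)^\kappa=1/(\kappa+1)$.

Generate marks as in Algorithm A, and discard those of rank at least $\lambda$. A mark of an open layer $(i,k)$ is eligible at $l$ if $\theta\le y_{il}-k+1$. The eligible locations have total length at most $C'_l$. The link admits up to $C'_l$ eligible marks, in order of decreasing age and then of increasing rank.

A receiver $j$ of session $i$ with nonintegral $y_j$ takes $k=\lceil y_j\rceil$ layers if a mark of $(i,k)$ is admitted on every link of $P_j$ where that layer is open. In all other cases it takes $\lfloor y_j\rfloor$ layers. A session exceeds $\lfloor y_{il}\rfloor$ on $l$ by at most one unit, and only if it has an admitted mark there. So the output is feasible.

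Fix such $j,i,k$, and let $J$ be the interval $[0,y_j-\lfloor y_j\rfloor]$ of layer $(i,k)$. Since the route of session $i$ is a tree, $y_{il}$ is nonincreasing along $P_j$. The links where $(i,k)$ is open therefore form a final segment of $P_j$. If this segment is empty, then $n_j=k$. Otherwise the merge links cut it into at most $\kappa$ pieces.

Consider a piece with first link $l_1$. For $l$ in the piece, let $X_l$ consist of the locations eligible at $l$ whose layers are also open at $l_1$. All rates $y_{i'l}$ are nonincreasing along the piece. Hence the $X_l$ are nonincreasing, and they contain $J$. A layer that is not open at $l_1$ is younger at $l$ than $(i,k)$, so only marks in $X_l$ can precede a mark in $J$. If $l_1$ is a merge link, all layers represented in $X_l$ have the same age, and only marks of smaller rank can do so.

Apply Lemma 2 to each piece, with capacities $C'_l$. Call a mark $(\theta,\pi)\in J\times[0,\lambda)$ good if the other marks satisfy $G(\lambda)$ for the first piece and $G(\pi)$ for every later piece. A good mark is admitted throughout the segment. There is at most one, by the event for the first piece. As before,
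$$P(n_j=k)\ge|J|\int_0^\lambda(1-\lambda)(1-\pi)^{\kappa-1}d\pi=|J|\,\frac{1-\lambda}{\kappa+1}=|J|\,(\kappa+1)^{-1-1/\kappa}.\qquad\square$$

### 5.3 Proof of the General Utility Theorem

For rule (a) we group links by capacity, as in the analysis of unsplittable flow in [5]. Maxmin fair sharing lets us truncate competing requests at the size of the request under study. The analysis of rule (b) adapts the alteration argument of [3].

**Proof of Theorem 3:** The grants of rule (a) respect capacities by definition. Under rule (b), a single request is at most $C_l$. If two sessions pass the test of that rule, adding their two conditions shows that all requests together are at most $C_l$. So both rules give feasible allocations.

By (2),
$$E\sum_ir_{il}=\lambda\sum_{i,k}\Delta b_{ik}x_{ikl}\le\lambda C_l. \tag{3}$$
Fix $j$, $k$ and $i=\chi(j)$. Receiver $j$ requests at least $k$ layers with probability $\lambda z_{jk}$. Condition on this event, which is independent of the other sessions. It suffices to show that $n_j<k$ has conditional probability at most $1/2$.

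Under rule (b), Markov's inequality and (3) show that each link refuses session $i$ with probability at most $2\lambda$. The sum over $P_j$ is at most $2\lambda d=1/2$.

Under rule (a), put
$$\rho=b_{ik},\qquad c_l=C_l/\rho,\qquad Z_l=\sum_{i'\ne i}\min(r_{i'l}/\rho,\,1).$$
Link $l\in P_j$ grants session $i$ at least $\rho$ whenever $Z_l\le c_l-1$. Headroom gives $c_l\ge1+\delta$. The variable $Z_l$ is a sum of independent variables in $[0,1]$, has mean at most $\lambda c_l$, and is nonincreasing along a run.

Group the links of one run according to $h=\lfloor c_l\rfloor-1$, and let $l_h$ be the first link of group $h$. Then $EZ_{l_h}\le\lambda(h+2)$. A failure anywhere in the group implies $Z_{l_h}>\max(\delta,h)$.

For $h=0$ this has probability at most $2\lambda/\delta$. For $h\ge1$ the Chernoff bound gives probability at most $(e\lambda(h+2)/h)^h\le(3e\lambda)^h$. Since $\lambda\le1/32$ and $\delta\le1/2$, the run fails with probability at most
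$$\frac{2\lambda}{\delta}+\frac{3e\lambda}{1-3e\lambda}\le\frac{2\lambda}\delta+11\lambda\le\frac{8\lambda}{\delta}=\frac1{2\kappa}.$$
Summing over the runs proves the bound on $P(n_j\ge k)$. Finally $E\,u_j(n_j)=\sum_k\Delta u_{jk}P(n_j\ge k)\ge\alpha U_j(z)$, so Lemma 1 applies. □

### 5.4 Proof of the Optimality Theorem

In this subsection every session has one layer. A receiver is *served* if it gets that layer. A link *carries* a session if it lies on the path of a served receiver of that session.

We say that a class of instances has *gap $\beta$* if, for some constant $R$, it is NP-hard to distinguish the following cases.

- **Yes:** some time shared allocation serves every receiver with probability $1/R$.
- **No:** every feasible allocation serves at most $\beta M/R$ receivers.

We establish three gaps, in Lemmas 5, 6 and 7. All three start from the same labeling problem.

An instance of that problem is a bipartite graph with sides $V$ and $W$, and a map $\varphi_{vw}:[R]\to[L]$ for each edge. A *labeling* assigns a label $a(v)\in[R]$ to each $v\in V$ and a color $c(w)\in[L]$ to each $w\in W$. It satisfies the edge $vw$ if $\varphi_{vw}(a(v))=c(w)$. We need the following known symmetric form of its hardness.

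**Lemma 3** *For every $\eta>0$ there are constants $R,L$ for which the following cases are NP-hard to distinguish.*

- *Yes: there is a distribution on labelings that satisfy all edges, under which every $a(v)$ is uniform on $[R]$.*
- *No: every labeling satisfies at most a fraction $\eta$ of the edges.*

*Moreover, each side is regular of constant degree, and every color has exactly $R/L$ preimages under every $\varphi_{vw}$.*

**Proof of Lemma 3:** By [8], for some $\gamma>0$ it is NP-hard to distinguish 3-colorable 5-regular graphs from 5-regular graphs in which every 3-coloring leaves at least a fraction $\gamma$ of the edges monochromatic.

Given such a graph, let $V$ consist of $t$-tuples of edges and $W$ of $t$-tuples of vertices. Two tuples are adjacent if they are incident in every coordinate. A label properly colors each of the $t$ edges, and $\varphi_{vw}$ restricts it to the chosen endpoints. Thus $R=6^t$, $L=3^t$, and the degrees are $2^t$ and $5^t$.

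In the Yes case, take a proper coloring and permute its three colors uniformly and independently in each coordinate. In the No case, the satisfiable fraction is at most $1-\gamma/2$ for $t=1$. By the parallel repetition theorem [17], it decreases exponentially in $t$ at a rate depending only on $\gamma$. □

Fix an integer $m\ge2$. A *star* is a tuple $(w;v_1,\dots,v_m)$ of a vertex $w\in W$ and $m$ of its neighbors, with repetitions allowed. There are polynomially many stars. In a uniformly random star, each $v_p$ is uniform on $V$. The triples $(p,v_p,a)$, for $p\in[m]$ and $a\in[R]$, *belong* to the star. Such a triple has *position* $p$ and *color* $\varphi_{v_pw}(a)$ in that star.

Given weights $\psi(p,v,a)\in[0,1]$ and a star, let $\psi_p(c)$ be the total weight of its triples with position $p$ and color $c$. Put
$$\Omega=\sum_{p<p'}\sum_c\psi_p(c)\psi_{p'}(c).$$
The next lemma says that, in the No case, a limited selection rarely gives two positions the same color.

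**Lemma 4** *Given $m$ and $\epsilon>0$, let $\eta$ be sufficiently small. In the No case, all weights with total at most $m|V|$ satisfy $E\min(1,\Omega)\le\epsilon$ for a uniformly random star.*

**Proof of Lemma 4:** Let $\Psi=\sum_{p,c}\psi_p(c)$ and $\Lambda=2m/\epsilon$. Since $E\Psi\le m$, we have $P(\Psi>\Lambda)\le\epsilon/2$.

Fix $p<p'$. Give each $v$ a random label, with probabilities proportional to $\psi(p,v,\cdot)$. Independently, let each $w$ choose a uniform neighbor $v'$, draw a label with probabilities proportional to $\psi(p',v',\cdot)$, and take its image under $\varphi_{v'w}$. Choose arbitrarily when all the relevant weights vanish.

The expected fraction of satisfied edges is at least
$$\Lambda^{-2}E\Big[\mathbf 1_{\Psi\le\Lambda}\sum_c\psi_p(c)\psi_{p'}(c)\Big],$$
and it is at most $\eta$. Hence $E\min(1,\Omega)\le\epsilon/2+m^2\Lambda^2\eta$, which is at most $\epsilon$ for small $\eta$. □

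The next two constructions share a frame. There is a unit bandwidth session for each triple $(p,v,a)\in[m]\times V\times[R]$. All sessions leave one source through a *trunk* link of capacity $m|V|$. At the end of the trunk we attach a separate *gadget* of constant size for each star. Its receivers belong to the sessions of that star.

In the Yes case we draw a labeling from Lemma 3 and serve all receivers of the sessions $(p,v,a(v))$. This respects the trunk capacity and serves every receiver with probability $1/R$. In each star it selects one session per position, all of the same color. It remains only to check capacities inside the gadgets.

In the No case we fix a feasible allocation and let $\psi$ indicate the sessions carried by the trunk. Then $\Omega$ is an integer, so by Lemma 4 all but a fraction $\epsilon$ of the stars have $\Omega=0$. We call these stars *separated*. In a separated star, carried sessions of the same color have the same position.

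The first gadget lowers the capacity one unit at a time. Each link must choose its sessions before the next branching reveals which of them are wanted.

**Lemma 5** *For all $m\ge2$ and $\epsilon>0$, distribution trees with equal layers have gap $\frac12+\frac1{2m}+\epsilon$.*

**Proof of Lemma 5:** The gadget is a tree with levels $m,m-1,\dots,1$. A node at level $t$ has a $t$-element set $F(c)\subseteq[m]$ for each color $c$, and its incoming link has capacity $t$. There is one node at level $m$. A node at level $t>1$ has one child for each way of deleting one element from every $F(c)$.

At each leaf, place one receiver of every session whose position $p$ and color $c$ satisfy $F(c)=\{p\}$. Each leaf has $R$ receivers, so the whole network has $M/R$ leaves. A session can be carried into a node only if its position lies in the set of its color at that node.

In the Yes case the selected sessions have one color and distinct positions. A link at level $t$ therefore carries at most $t$ of them, as required.

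In the No case, take a separated star and descend its gadget uniformly at random. Let $k_t\le t$ be the number of colors among the sessions carried into level $t$. Each of these colors has one associated position. That position survives the next deletion with probability $(t-1)/t$, independently over colors. Thus, given the current node, $k_{t-1}\le B$, where $B$ is binomial with parameters $k_t$ and $(t-1)/t$.

Define
$$H_t(k)=\frac kt-\frac{k(k-1)}{2t^2}.$$
We have $H_{t-1}(k+1)-H_{t-1}(k)=(t-1-k)/(t-1)^2$. Hence $H_{t-1}$ is nondecreasing on $\{0,\dots,t\}$, which contains all values of $B$. Also
$$EB=k_t\,\frac{t-1}t,\qquad E\,B(B-1)=k_t(k_t-1)\Big(\frac{t-1}t\Big)^2.$$
Given the current node, it follows that $E\,H_{t-1}(k_{t-1})\le E\,H_{t-1}(B)=H_t(k_t)$. Iterating,
$$Ek_1=E\,H_1(k_1)\le H_m(m)=\frac12+\frac1{2m}.$$
A leaf link has capacity 1, so $k_1$ is the number of receivers served at the leaf. In the stars that are not separated, at most one receiver per leaf is served. The lemma follows. □

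The second gadget first reduces the number of surviving sessions by random collisions. It then routes them along lines of an affine plane, as in [13]. Few sessions remain at that point, so almost all pairs of their lines meet.

**Lemma 6** *Let $q$ be prime and $T=\lceil q^{3/4}\rceil$. Instances with equal layers and $d\le1+T+q$ have gap $(1+5q^{-1/4})/q$. All links other than the trunk can have capacity 1.*

**Proof of Lemma 6:** Take $m=q$ and $\epsilon=q^{-2}$, and identify positions with the field $\mathbb F_q$.

The nodes of the gadget form a tree rooted at the end of the trunk. Every other node has a *shift* $f:[L]\to\mathbb F_q$. A node at depth less than $T$ has one child for each possible shift. Below each node at depth $T$ we attach, for every function $g:[L]\to\mathbb F_q$, a path of $q$ nodes with shifts $\tau g$, $\tau\in\mathbb F_q$.

Each node is joined to its parent by $q$ parallel links of capacity 1, indexed by $\mathbb F_q$. A session with position $p$ and color $c$ enters a node with shift $f$ through link $p+f(c)$. Its route is therefore a tree. Each leaf has one receiver of each of the $qR$ sessions of the star. So $M/R$ is $q$ times the number of leaves in the network.

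In the Yes case the selected sessions have one color and distinct positions. They never share a link of the gadget.

In the No case, take a separated star and a uniformly random leaf. For $1\le t\le T$, let $k_t\le q$ be the number of sessions carried into its ancestor at depth $t$. These sessions have distinct colors, since two of the same color would use the same link. At the next step they are therefore assigned independent uniform links, and at most one per link is carried. By inclusion and exclusion, given a current node with $t<T$ and $k_t=k$,
$$Ek_{t+1}\le q\Big(1-\big(1-\tfrac1q\big)^k\Big)\le k-\frac1q\binom k2+\frac1{q^2}\binom k3\le k-\frac{k(k-1)}{3q}.$$

Put $\nu_t=Ek_t-1$, a nonincreasing sequence. If $\nu_T>0$, Jensen's inequality gives $\nu_{t+1}\le\nu_t-\nu_t^2/(3q)$. Hence $1/\nu_{t+1}\ge1/\nu_t+1/(3q)$, and $\nu_T\le3q/T$. In all cases $Ek_T\le4q^{1/4}$.

Let $Y$ be the number of receivers served at the leaf. If two sessions have $g(c)\ne g(c')$, then $p+\tau g(c)=p'+\tau g(c')$ for some $\tau$, and they cannot both be served. So all $Y$ served sessions have the same value of $g$.

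Given the ancestor at depth $T$, the expected number of ordered pairs of its carried sessions with equal values of $g$ is at most $k_T^2/q$. This also bounds the conditional expectation of $Y(Y-1)$. Since $Y\le1+\sqrt{Y(Y-1)}$, we obtain
$$EY\le1+Ek_T/\sqrt q\le1+4q^{-1/4}.$$
We always have $Y\le q$, so the other stars add at most $q\epsilon\le q^{-1/4}$ to the average per leaf. Dividing by $q$ proves the lemma. □

The third construction uses unequal bandwidths. A large session can nearly fill a link and so exclude many small sessions that are needed further downstream. This creates a new conflict at every hop without any merge.

**Lemma 7** *For every $m\ge2$, distribution trees of depth $m+1$ with headroom $1/(m^5+1)$ have gap $8\log_2(2m)/m$.*

**Proof of Lemma 7:** Put $Q=m^3$, $\epsilon=1/m$ and $b_p=Q^{2(m-p)}$. Replace each triple $(p,v,a)$ by a family of sessions of bandwidth $b_p$, one for each *string* in $[Q]^{2p-2}$. Every family has total bandwidth $b_1$. Give the trunk capacity $m|V|b_1$.

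An *outcome* $\omega$ specifies a string $\sigma_{pc}\in[Q]^{2p-2}$ for every position $p$ and color $c$. It also declares each color *light* or *heavy* at each level $t\in[m]$. The *view* of $\omega$ at level $t$ consists of

- the declarations at levels $1,\dots,t$;
- the first $2t$ digits of every $\sigma_{pc}$ with $c$ light at $t$;
- the first $2t-1$ digits of every $\sigma_{pc}$ with $c$ heavy at $t$.

A shorter string is shown in full. Each view determines the preceding one, so the views form a tree, which is the gadget. The link into a view at level $t$ has capacity $b_t(1+m/Q^2)$.

A session with position $p$ and color $c$ *matches* $\omega$ if its string is $\sigma_{pc}$. For every $\omega$ and every matching session whose color is light at its own position $p$, place one receiver at the level $p$ view of $\omega$. We say that this receiver belongs to the pair (star, $\omega$). On average a pair has $mR/2$ receivers, so $M/R$ is $m/2$ times the number of pairs. The depth and headroom are as stated, because $m/Q^2=m^{-5}$.

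*The Yes case.* Serve all receivers of the families $(p,v,a(v))$. The trunk capacity is respected, and each receiver is served with probability $1/R$.

Consider a link at level $t$, and let $c$ be the common color in its star. The link carries only sessions of positions $p\ge t$ whose strings agree with the view. If $c$ is light at $t$, position $t$ contributes $b_t$, and each $p>t$ contributes at most $Q^{2p-2-2t}b_p=b_t/Q^2$. If $c$ is heavy at $t$, position $t$ contributes nothing, and each $p>t$ contributes at most $b_t/Q$. In both cases the load fits.

*The No case.* Let $\psi(p,v,a)$ be the fraction of the family carried by the trunk. These weights total at most $m|V|$. Choose a star and an outcome uniformly, and let $Y$ count the served receivers belonging to the pair. A link at level $t$ has capacity less than $2b_t$. Hence at most one of these receivers is served per level, and $Y\le m$.

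Call a session of the star *active* if the trunk carries it and it matches $\omega$. Put $h=\lceil4\log_2m\rceil$. We show that each of the following events has probability at most $1/m$.

1. *There are more than $m^2$ active sessions.* Their expected number is $E\sum_{p,c}\psi_p(c)\le m$, so Markov's inequality applies.

2. *Two active sessions have different positions and the same color.* Given the star, the expected number of such pairs is $\Omega$, because the strings are independent. Lemma 4 applies.

3. *For some $t$, the link into the level $t$ view carries a session of position $t$, and also a matching session of position $p>t$ whose color is heavy at $t$.* Condition on the star and this view. If the link carries a session of position $t$, its other sessions have total bandwidth at most $mb_t/Q^2$. For position $p>t$ and a heavy color, $2p-2t-1$ digits are still hidden. Such a session therefore matches with probability at most $Q^{-(2p-2t-1)}=Qb_p/b_t$. Summing over the carried sessions gives at most $m/Q$, and summing over $t$ gives $1/m$.

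4. *There are at most $m^2$ active sessions, and $h$ of them have distinct positions $p_1<\cdots<p_h$ and distinct colors $c_1,\dots,c_h$, with $c_s$ light at level $p_r$ whenever $r\le s$.* The active sessions depend only on the star and the strings. A given choice of $h$ sessions prescribes $h(h+1)/2$ independent declarations. Since $m^2\le2^{h/2}$, the probability is at most $m^{2h}2^{-h(h+1)/2}\le2^{-h/2}\le1/m$.

Suppose none of these events occurs. The $Y$ served sessions are active and have distinct positions. They have distinct colors, because event 2 fails. Each is light at its own position by construction, and at every earlier served position because event 3 fails. Since events 1 and 4 fail, $Y<h$, and so $Y\le4\log_2m$.

Therefore $EY\le4\log_2m+4$. Dividing by $m/2$ proves the lemma. □

We can now prove Theorem 4 from the three gaps.

**Proof of Theorem 4:** Suppose a class has gap $\beta$, and an efficient algorithm has a constant ratio $\alpha>\beta$ on it.

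In the Yes case the algorithm serves at least $\alpha M/R$ receivers in expectation. This is immediate for total utility. For fairness, comparing smallest components shows that it serves every receiver with probability at least $\alpha/R$. As it never serves more than $M$ receivers, it serves more than $\beta M/R$ with probability at least $(\alpha-\beta)/R$. In the No case it never does so.

Stop the algorithm after a sufficiently large constant multiple of its expected time bound, and repeat it a constant number of times. This solves an NP-hard problem with one-sided error, so $NP=RP$.

Part 1 follows from Lemma 5, with $m$ large and $\epsilon$ small.

For part 2, apply Lemma 6 with the largest prime $q$ satisfying $1+\lceil q^{3/4}\rceil+q\le D$. By the prime number theorem, $q/D\to1$. To obtain headroom $\delta<1/2$, raise the unit capacities to a rational number in $[1/(1-\delta),2)$. This does not change the feasible allocations.

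Part 3 follows from Lemma 7. □

## 6 Conclusion and Discussion

For equal layers and concave utilities, a priority rule applied separately at each link secures for every receiver a fraction $1/(\kappa+1)$ of its fluid utility in expectation. Assuming $NP\ne RP$, the resulting ratio is optimal on distribution trees and asymptotically optimal on general networks.

As a statement about rounding, this optimality needs no complexity assumption. In the networks of Lemmas 5 and 6, the choice $z_{j1}=1/R$ always satisfies (2). The No instances therefore show that no time sharing, however it is computed, can guarantee a better fraction of the fluid utilities on trees, or an asymptotically better one in general.

Several questions remain. We have not determined the exact threshold for any fixed $\kappa\ge2$, or the best constant in Theorem 2. Our hardness results use links that can hold only one of the sessions they serve, and it would be useful to know the threshold as a function of the smallest capacity. For arbitrary layers on distribution trees, a logarithmic factor separates our bounds in terms of depth, and the correct power of the headroom is unknown. The joint choice of routing trees and layers is also open.

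## References

[1] M. Adamczyk and M. Włodarczyk. Random order contention resolution schemes. *Proceedings of IEEE FOCS*, 2018.

[2] S. Bajaj, L. Breslau and S. Shenker. Uniform versus priority dropping for layered video. *Proceedings of ACM SIGCOMM*, 1998.

[3] N. Bansal, N. Korula, V. Nagarajan and A. Srinivasan. Solving packing integer programs via randomized rounding with alterations. *Theory of Computing*, Vol. 8, 2012.

[4] K. Bérczi, V. Livanos, J. A. Soto and V. Verdugo. Matroid secretary via labeling schemes. arXiv:2411.12069, 2024.

[5] A. Chakrabarti, C. Chekuri, A. Gupta and A. Kumar. Approximation algorithms for the unsplittable flow problem. *Algorithmica*, Vol. 47, 2007.

[6] S. Deb and R. Srikant. Congestion control for fair resource allocation in networks with multicast flows. *IEEE/ACM Transactions on Networking*, Vol. 12, 2004.

[7] U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, Vol. 45, 1998.

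[8] U. Feige, M. M. Halldórsson, G. Kortsarz and A. Srinivasan. Approximating the domatic number. *SIAM Journal on Computing*, Vol. 32, 2002.

[9] E. Hartman, Y. Aumann, A. Hassidim and E. Segal-Halevi. Reducing leximin fairness to utilitarian optimization. *Proceedings of AAAI*, 2025. arXiv:2409.10395.

[10] K. Kar, S. Sarkar and L. Tassiulas. A scalable low-overhead rate control algorithm for multirate multicast sessions. *IEEE Journal on Selected Areas in Communications*, Vol. 20, 2002.

[11] K. Kar and L. Tassiulas. Layered multicast rate control based on Lagrangian relaxation and dynamic programming. *IEEE Journal on Selected Areas in Communications*, Vol. 24, 2006.

[12] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[13] E. Lee, O. Svensson and T. Thiery. Asymptotically optimal hardness for k-set packing and k-matroid intersection. arXiv:2409.17831, 2024.

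[14] J. Lee, M. Sviridenko and J. Vondrák. Matroid matching: the power of local search. *SIAM Journal on Computing*, Vol. 42, 2013.

[15] W. Ogryczak and T. Śliwiński. On direct methods for lexicographic min-max optimization. *Proceedings of ICCSA*, 2006.

[16] B. Patt-Shamir and D. Rawitz. Video distribution under multiple constraints. *Theoretical Computer Science*, Vol. 412, 2011.

[17] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, Vol. 27, 1998.

[18] D. Rubenstein, J. Kurose and D. Towsley. The impact of multicast layering on network fairness. *Proceedings of ACM SIGCOMM*, 1999.

[19] S. Sarkar and L. Tassiulas. Fair allocation of discrete bandwidth layers in multicast networks. *Proceedings of IEEE INFOCOM*, 2000.

[20] S. Sarkar and L. Tassiulas. Fair allocation of utilities in multirate multicast networks. Journal version in *IEEE Transactions on Automatic Control*, Vol. 47, 2002.

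[21] L. Takács. *Combinatorial Methods in the Theory of Stochastic Processes*. Wiley, 1967.
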